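\documentclass{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Rev}{\mathrm{Rev}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\tw}{\tilde{w}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}

\title{A Short Proof of Optimal Exploration under Assortment Decisions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit a platform that can display only a limited number of products and
learns the quality of a new product when someone first buys it. Baek, Dinev,
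and Lykouris proved that a threshold policy, Exploration with Fictitious
Assortments (EFA), minimizes infinite-horizon regret in this setting. We give a
short, self-contained proof of their theorem by answering two questions.
\emph{(1)} What does the threshold rule compute? We give all unknown products
one common attraction parameter, calibrated so that the best achievable revenue
equals the expected full-information optimum. EFA simply offers the most
attractive products under this assignment. \emph{(2)} Why is that choice
optimal over time? We show that the regret of every policy equals a
policy-independent constant plus the expected sum of non-negative per-round
gaps, and that the gaps vanish exactly for these greedy assortments. The same
identity describes all optimal policies and extends to heterogeneous rewards.
\end{abstract}

\section{Introduction}\label{sec:intro}

A product that has just been listed on an online marketplace has no reviews,
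and it receives none until it is displayed and bought. Display space is scarce,
so the platform pays for this information by setting aside products that it
already knows to sell well. Baek, Dinev, and Lykouris \cite{BDL26} model this
trade-off with \emph{incumbents}, whose appeal is known, and \emph{entrants},
whose appeal is disclosed by their first sale. Their main theorem identifies an
exactly optimal policy, EFA. It decides how many entrants to display by
comparing the expected full-information revenue with the revenues of
\emph{fictitious assortments}, which contain repeated copies of a known
product.

The proof in \cite{BDL26} has two parts. The first reduces the problem to
minimizing regret within each epoch between two reviews. The second optimizes
over the known products for a fixed number $\ell$ of entrants, and then
compares $\ell$ with $\ell+1$. Together the two parts take four lemmas in the
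main text and nine more in an appendix. We obtain a direct argument by asking
two questions.

\begin{enumerate}
\item \emph{What does the threshold rule compute?} The fictitious assortments
cannot be offered, and in \cite{BDL26} their revenues emerge from a ratio of
differences. One would like a quantity that accounts for them in advance.
\item \emph{Why is a round-by-round rule optimal over an infinite horizon?} A
competing policy may randomize, switch assortments at will, or stop exploring.
One would like to handle all such policies in a single calculation.
\end{enumerate}

\subsection{Our contribution}

\paragraph{Model.}
We work in the model of \cite{BDL26}, restated in Section~\ref{sec:model}. In
each round at most $c$ products are displayed and a customer makes a
multinomial logit (MNL) choice. Entrants have independent attraction parameters
with a common prior. Until an entrant is first bought, customers use a
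cold-start value $\tw$ in place of its parameter.

\paragraph{Our results.}
We prove the main theorem of \cite{BDL26} (Theorem~4.1 there,
Theorem~\ref{thm:main} here) at full strength. The new ingredient is one number
per round, the \emph{calibrated parameter} $z_t$. If every unknown entrant were
certain to have parameter $z_t$, the optimal revenue would equal the current
expectation of the full-information optimum.
\begin{enumerate}
\item \textbf{EFA is greedy.} The fictitious revenues are values of the
monotone function that defines $z_t$. The threshold rule therefore just sorts
the products, with unknown entrants placed at $z_t$ (Lemma~\ref{lem:greedy}).
\item \textbf{An exact regret identity.} The regret in a round is a
non-negative gap plus a price for the chance of a review. The gap is zero for
greedy assortments, and the prices add up to the same constant for all policies
of finite regret (Lemma~\ref{lem:identity}).
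\item \textbf{Extensions.} The identity also determines the optimal regret and
all optimal policies, and it carries over to heterogeneous rewards
(Section~\ref{sec:extensions}).
\end{enumerate}
The proof needs no reduction to stationary policies, no computation of epoch
lengths or rewards, and no comparison between the regrets of $\ell$ and
$\ell+1$ entrants. It uses only elementary probability and invokes no result of
\cite{BDL26}.

\paragraph{Main modeling assumptions.}
We add no assumption to those used in \cite{BDL26}. The prior may be discrete,
continuous, or unbounded, and ties are allowed. The cold-start value may exceed
the incumbents' parameters, so per-round regret may be negative. As in
\cite{BDL26}, the cold-start value is positive and does not lie above the
support of the prior; see Remark~\ref{rem:assumption}.

\subsection{Related work}

\paragraph{Exploration under assortment decisions.}
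The model, the policy, and the theorem are due to \cite{BDL26}, and theirs is
the only earlier proof we know of. Some of our objects have counterparts in
their Appendix~B. We take the notion of a terminal state from there. In
non-terminal states our price $g$ equals their minimum epoch regret, and our
potential obeys their one-epoch-lookahead recursion. They also bound the regret
of an epoch by the smallest ratio of per-round regret to review probability.
What we add is the calibrated parameter, which yields this ratio and its
minimizers at once and turns the bound into a per-round identity.

\paragraph{Calibration in bandit and search problems.}
Replacing an uncertain option by an equivalent certain one is the idea behind
the Gittins index \cite{Git79} and Weitzman's reservation values \cite{Wei79}.
Our accounting is in the spirit of Weber's proof of the index theorem by means
of charges \cite{Web92}. Unlike those indices, $z_t$ depends on the known
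products and on the number of entrants that remain.

\paragraph{Assortment optimization under MNL.}
Clearing the denominator of a ratio objective at a target value is the standard
device of fractional programming \cite{Din67}. It underlies the algorithm of
\cite{RSS10} for capacitated MNL assortments, and we use it to split the regret
of a round.

\paragraph{Potentials and undiscounted control.}
Writing regret as a sum of optimality gaps by telescoping a potential is a
classical technique; see \cite{BK97} and, for reward shaping, \cite{NHR99}. The
step showing that a policy which fails to finish has infinite cost parallels
the treatment of improper policies in \cite{BT91}. We prove directly the little
that we need.

\section{Model}\label{sec:model}

There are $m$ entrants and finitely many incumbents. An \emph{assortment} is a
set of at most $c\geq 1$ products. Product $i$ has an attraction parameter
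$w_i\geq 0$, and the outside option has parameter $1$. The incumbents'
parameters are known. As in \cite{BDL26}, there are at least $c$ incumbents,
after padding with products of parameter $0$ if necessary. The entrants'
parameters are drawn independently from a known prior $\cF$. We write
$\overline{\theta}\leq\infty$ for the supremum of its support.

An entrant is \emph{unknown} until its first purchase, which reveals its
parameter. All other products are \emph{known}. In round $t=1,2,\ldots$,
customers use $w_i(t)=w_i$ for known products and $w_i(t)=\tw$ for unknown
ones, where $0<\tw\leq\overline{\theta}$. Let $W_t(S)=\sum_{i\in S}w_i(t)$.
Each round proceeds as follows.
\begin{enumerate}
\item A policy $\pi$ selects an assortment $S_t$, possibly at random, from the
history $\cH_t$ of past assortments, choices, and revealed parameters.
\item The customer buys $i\in S_t$ with probability $w_i(t)/(1+W_t(S_t))$ and
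otherwise buys nothing.
\item The reward $R_t$ is $1$ after a purchase and $0$ otherwise. If the
purchased product was unknown, it becomes known.
\end{enumerate}
With $f(y)=y/(1+y)$, the expected revenue of an assortment $S$ is
$\Rev_t(S)=f(W_t(S))$.

\paragraph{Objective.}
Let $\OPT=\max_{|S|\leq c}f(\sum_{i\in S}w_i)$ be the full-information optimum.
A policy is \emph{optimal} if it minimizes
\[
\Reg(\pi)=\liminf_{T\to\infty}\E\Big[\sum_{t=1}^{T}(\OPT-R_t)\Big],
\]
where the expectation covers the prior, the customers, and the policy.

\paragraph{Notation.}
Let $m_t$ be the number of unknown entrants at the start of round $t$. Let
$w_{(j)}(t)$ be the $j$-th largest parameter of a known product, and let
$S_{(j)}(t)$ be a set of $j$ known products with the largest parameters. The
\emph{state} $x_t$ is the list of the $m-m_t$ entrant parameters revealed so
far.

Neither the policy nor the customers use unrevealed parameters. Given $\cH_t$,
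$S_t$, and the customer's choice, the parameters that were unknown at the start
of round $t$ are therefore still independent draws from $\cF$. In particular,
\[
\OPT_t:=\E[\OPT\mid\cH_t]=\E[\OPT\mid\cH_t,S_t]<1.
\]
Since $\OPT$ is symmetric in the entrants, $\OPT_t$ is a function of $x_t$
alone.

We always have $\OPT\geq\Rev_t(S_{(c)}(t))$, with strict inequality exactly
when some unknown entrant has a parameter above $w_{(c)}(t)$. Call the state
\emph{terminal} if $\OPT_t=\Rev_t(S_{(c)}(t))$. Then
\begin{equation}\label{eq:terminal}
x_t\text{ is terminal}\iff m_t=0\ \text{ or }\ \overline{\theta}\leq w_{(c)}(t).
\end{equation}
Revealing a parameter cannot lower $w_{(c)}(t)$, so every extension of a
terminal state is terminal.

\begin{remark}\label{rem:assumption}
The condition $\tw\leq\overline{\theta}$ is also used in
\cite[Appendix~B.3]{BDL26}, and the theorem below is false without it. Take
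$c=m=1$, one incumbent with parameter $1$, $\cF$ uniform on $[0,1]$, and
$\tw=2$. EFA always offers the incumbent and has regret $0$. Offering the
entrant until it sells, and the incumbent afterwards, has regret
$(\frac12-\frac23)\cdot\frac32=-\frac14$.
\end{remark}

\section{Optimal exploration with any number of entrants}\label{sec:main}

Section~\ref{sec:policy} states the policy and the theorem.
Section~\ref{sec:proof} derives the theorem from two lemmas, which are proved
in Sections~\ref{sec:greedy} and~\ref{sec:identity}.

\subsection{The EFA policy}\label{sec:policy}

For $1\leq\ell\leq c$, the revenue of the $\ell$-th fictitious assortment is
\[
\alpha_t(\ell)=f\Big(\sum_{j=1}^{c-\ell}w_{(j)}(t)+\ell\,w_{(c-\ell+1)}(t)\Big).
\]
In round $t$, EFA acts as follows, breaking ties arbitrarily.
\begin{itemize}
\item In a terminal state, it offers $S_{(c)}(t)$.
\item Otherwise, it offers $\ell_t$ unknown entrants together with
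$S_{(c-\ell_t)}(t)$, where
\[
\ell_t=\max\{1\leq\ell\leq\min(c,m_t):\ \alpha_t(\ell)\leq\OPT_t\}.
\]
The value $\ell=1$ qualifies because $\alpha_t(1)=\Rev_t(S_{(c)}(t))$.
\end{itemize}

\begin{theorem}[{\cite[Theorem~4.1]{BDL26}}]\label{thm:main}
On every instance, $\Reg(\mathrm{EFA})\leq\Reg(\pi)$ for all policies $\pi$.
\end{theorem}

\subsection{Optimality of EFA (Proof of Theorem~\ref{thm:main})}\label{sec:proof}

For $z\geq0$, let $W_t^z(S)$ be the total parameter of $S$ when each unknown
entrant is counted as $z$, and let
\[
G_t(z)=\max_{|S|\leq c}f\big(W_t^z(S)\big).
\]
This function is continuous and non-decreasing. The maximum is attained by any
$c$ products whose parameters are largest under this assignment. The
\emph{calibrated parameter} is
\[
z_t=\begin{cases}
\tw & \text{if $x_t$ is terminal},\\
\max\{z\geq0:\ G_t(z)\leq\OPT_t\} & \text{otherwise}.
\end{cases}
\]
The maximum exists because, in a non-terminal state,
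$G_t(0)<\OPT_t<1=\lim_{z\to\infty}G_t(z)$. Like $G_t$ and $\OPT_t$, the number
$z_t$ is a measurable function of $x_t$ alone. Our first lemma says that EFA is
greedy with respect to it.

\begin{lemma}\label{lem:greedy}
In every round, $G_t(z_t)=\OPT_t$, and the assortment chosen by EFA attains
this maximum.
\end{lemma}

Define the \emph{gap} of an assortment $S$ by
\begin{equation}\label{eq:gap}
\Delta_t(S)=\frac{1+W_t^{z_t}(S)}{1+W_t(S)}\,
\Big(\OPT_t-f\big(W_t^{z_t}(S)\big)\Big).
\end{equation}
By Lemma~\ref{lem:greedy}, all gaps are non-negative. Our second lemma says
that a policy affects its regret only through its gaps.

\begin{lemma}\label{lem:identity}
There is a finite constant $C$, depending only on the instance, such that every
policy $\pi$ satisfies
\[
\Reg(\pi)=C+\E\Big[\sum_{t=1}^{\infty}\Delta_t(S_t)\Big].
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:greedy}, every policy has non-negative gaps and EFA has zero
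gaps. Lemma~\ref{lem:identity} then gives
$\Reg(\pi)\geq C=\Reg(\mathrm{EFA})$.
\end{proof}

\begin{example}
Consider the state in \cite[Example~4.1]{BDL26}. The capacity is $4$, the known
parameters are $9,8,7,6,5$, and each of four unknown entrants has parameter
$10$ with probability $0.1$ and $5$ otherwise. Here $\OPT_t\approx f(31.4)$.
Since $9+8+2\cdot7.2=31.4$, we get $z_t\approx7.2$. The four best products are
thus the known products with parameters $9$ and $8$ and two entrants, which is
the assortment of EFA.
\end{example}

\subsection{EFA is greedy for the calibrated parameter (Lemma~\ref{lem:greedy})}
\label{sec:greedy}

\begin{proof}[Proof of Lemma~\ref{lem:greedy}]
We write $w_{(j)}$ for $w_{(j)}(t)$. In a terminal state, \eqref{eq:terminal}
shows that either no entrant is unknown or
$z_t=\tw\leq\overline{\theta}\leq w_{(c)}$. Hence $S_{(c)}(t)$ attains
$G_t(z_t)$, and its revenue is $\OPT_t$.

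In a non-terminal state, $G_t(z_t)=\OPT_t$ by continuity. Let
$1\leq\ell\leq\min(c,m_t)$. When the unknown entrants are counted as
$w_{(c-\ell+1)}$, the $c$ largest parameters are $w_{(1)},\ldots,w_{(c-\ell)}$
and $\ell$ copies of $w_{(c-\ell+1)}$. Thus
$\alpha_t(\ell)=G_t(w_{(c-\ell+1)})$, and the definition of $z_t$ gives
\[
\alpha_t(\ell)\leq\OPT_t\iff w_{(c-\ell+1)}\leq z_t.
\]
Now count the unknown entrants as $z_t$. Every known product that EFA omits has
parameter at most $w_{(c-\ell_t+1)}\leq z_t$. If EFA omits an unknown entrant
and offers a known product, then $\ell_t<\min(c,m_t)$, so the maximality of
$\ell_t$ gives $w_{(c-\ell_t)}>z_t$. Hence no omitted product has a larger
parameter than any of the $c$ offered ones, and EFA attains $G_t(z_t)$.
\end{proof}

\subsection{Technical crux: An exact regret identity (Lemma~\ref{lem:identity})}
\label{sec:identity}

The idea is to charge a price for each review. Whichever entrant is bought, the
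review appends a fresh draw from $\cF$ to the state. A policy can therefore
change when the prices are paid, but not their expected total, provided that it
reaches a terminal state.

\begin{proof}[Proof of Lemma~\ref{lem:identity}]
\textbf{Step 1: splitting the regret of a round.}
Let $S$ contain $\ell\geq0$ unknown entrants. It reveals a parameter with
probability $q_t(S)=\ell\tw/(1+W_t(S))$. The expression
\[
(1+y)\big(\OPT_t-f(y)\big)=\OPT_t-(1-\OPT_t)\,y
\]
is affine in $y$. Evaluate it at $y=W_t(S)$ and at
$y=W_t^{z_t}(S)=W_t(S)+\ell(z_t-\tw)$, subtract, and divide by $1+W_t(S)$. This
gives
\begin{equation}\label{eq:split}
\OPT_t-\Rev_t(S)=\Delta_t(S)+q_t(S)\,g(x_t),
\qquad\text{where}\quad
g(x_t)=(1-\OPT_t)\Big(\frac{z_t}{\tw}-1\Big).
\end{equation}
The \emph{price} $g$ does not depend on $S$, and it is zero in terminal states.
In any other state, an assortment consisting of one unknown entrant shows that
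$f(z_t)\leq G_t(z_t)=\OPT_t$, that is, $(1-\OPT_t)z_t\leq\OPT_t$. Hence
$-1\leq g\leq1/\tw$.

\medskip\noindent
\textbf{Step 2: summing over rounds.}
Let $\Phi(x)$ be the expected total of the prices still to come. Formally,
$\Phi(x)=0$ for lists $x$ of length $m$, and for shorter lists
\[
\Phi(x)=g(x)+\E_{w\sim\cF}\big[\Phi(x,w)\big],
\]
where $(x,w)$ is $x$ with $w$ appended. The potential $\Phi$ is bounded. It
vanishes on terminal states, because $g$ vanishes on them and on all their
extensions. Set $C=\Phi(\emptyset)$.

Given $\cH_t$ and $S_t$, a draw from $\cF$ is appended to $x_t$ with
probability $q_t(S_t)$, and otherwise the state does not change. So
$\Phi(x_t)-\Phi(x_{t+1})$ has conditional mean $q_t(S_t)\,g(x_t)$, while
$\OPT-R_t$ has conditional mean $\OPT_t-\Rev_t(S_t)$. Taking expectations in
\eqref{eq:split} and summing over $t$ yields
\begin{equation}\label{eq:telescope}
\E\Big[\sum_{t=1}^{T}(\OPT-R_t)\Big]
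=C-\E\big[\Phi(x_{T+1})\big]+\E\Big[\sum_{t=1}^{T}\Delta_t(S_t)\Big].
\end{equation}

\medskip\noindent
\textbf{Step 3: passing to the limit.}
By monotone convergence, the last term of \eqref{eq:telescope} tends to
$\E[\sum_t\Delta_t(S_t)]$. If this is infinite, then so is the regret, since
$\Phi$ is bounded. Suppose it is finite. The expected number of revealed
parameters, $\E[\sum_t q_t(S_t)]$, is at most $m$. Hence
$\Delta_t(S_t)\to0$ and $q_t(S_t)\to0$ almost surely.

Fix such a sample path. After the last revelation, the functions $\Delta_t$ and
$q_t$ no longer change, and some assortment $S$ is offered infinitely often.
Thus $\Delta_t(S)=q_t(S)=0$ for all large $t$. Since $\tw>0$, the assortment
$S$ contains only known products, and by \eqref{eq:split} its revenue is
$\OPT_t$. The state is therefore terminal, so $\Phi(x_t)=0$ for all large $t$.
Bounded convergence gives $\E[\Phi(x_{T+1})]\to0$, and the lemma follows from
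\eqref{eq:telescope}.
\end{proof}

\section{Extensions}\label{sec:extensions}

The proof of Theorem~\ref{thm:main} is now complete. This section records two
further uses of the argument.

\subsection{All optimal policies}

\begin{corollary}
The optimal regret is $\Phi(\emptyset)$. A policy is optimal if and only if,
almost surely, $S_t$ maximizes $W_t^{z_t}$ over assortments in every round $t$.
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:identity}, a policy attains $C=\Phi(\emptyset)$ exactly when
all its gaps vanish almost surely. By \eqref{eq:gap} and
Lemma~\ref{lem:greedy}, the gap of $S$ vanishes exactly when $S$ attains
$G_t(z_t)$.
\end{proof}

In a non-terminal state, the definition of $z_t$ does not involve $\tw$. This
explains the finding of \cite{BDL26} that the best number of entrants to
explore is unaffected by how likely each of them is to be bought.

\subsection{Heterogeneous rewards}

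As in \cite[Section~6.1]{BDL26}, let a sale of product $i$ earn $r_i\geq0$,
where all entrants share one reward $r$. Assume here that
$\overline{\theta}<\infty$. For a parameter vector $v$, let
\[
\rho(v)=\max_{|S|\leq c}\frac{\sum_{i\in S}r_iv_i}{1+\sum_{i\in S}v_i}.
\]
The benchmark is $\OPT=\rho(w)$, and $G_t(z)$ is now the value of $\rho$ when
the unknown parameters are replaced by $z$. In particular, $G_t(0)$ is the best
revenue from known products, and a state is terminal if $\OPT_t=G_t(0)$. Set
$z_t=\tw$ in terminal states and
$z_t=\max\{z\in[0,\overline{\theta}]:G_t(z)\leq\OPT_t\}$ otherwise. An explicit
optimal policy for this setting appears in \cite{BDL26}. Our argument gives one
in calibrated form.

\begin{proposition}
Any policy that always offers an assortment attaining $G_t(z_t)$ is optimal.
\end{proposition}

\begin{proof}
The function $\rho$ is continuous. It is also non-decreasing in each
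coordinate, a fact familiar from MNL bandits \cite{AAGZ19}. Indeed,
$\rho(v)\geq y$ holds exactly when some assortment has
$\sum_{i\in S}(r_i-y)v_i\geq y$. This inequality survives deleting the products
with $r_i<y$ and then increasing $v$.

Thus $\OPT_t$ lies in the interval $[G_t(0),G_t(\overline{\theta})]$, which can
only shrink when a parameter is revealed. With positive probability all unknown
parameters are close to $\overline{\theta}$, so the state is terminal exactly
when this interval is a single point. It follows that terminal states persist
and that $G_t(z_t)=\OPT_t$ in every state.

Let $\Rev_t^z(S)$ be the revenue of $S$ with unknown entrants counted as $z$.
Define $\Delta_t$ by \eqref{eq:gap} with $\Rev_t^{z_t}(S)$ in place of
$f(W_t^{z_t}(S))$. Then $\Delta_t\geq0$, with equality for the stated policy.
If $S$ has $\ell$ unknown entrants, then $(1+W_t^z(S))(\OPT_t-\Rev_t^z(S))$ is
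affine in $z$ with slope $-\ell(r-\OPT_t)$. Hence \eqref{eq:split} holds with
$g(x_t)=(r-\OPT_t)(z_t/\tw-1)$. This price is bounded and vanishes in terminal
states, so Steps~2 and~3 apply unchanged.
\end{proof}

\section{Conclusion}

EFA treats every unknown entrant as if its parameter were $z_t$ and offers the
best assortment under that assignment. Its optimality rests on two features of
the model. MNL choice makes the regret of a round split into a gap and a price
for a review. The common prior makes the total price the same for every policy
that reaches a terminal state. With heterogeneous priors, the order in which
entrants are revealed affects later prices, and our argument does not cover
that case. Whether a calibration with one parameter per entrant can do so is a
natural next question.

\end{document}
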